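# THE COMMUNICATION COST OF SEMIPARAMETRIC MEAN DIMENSION REDUCTION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately a coefficient of the central mean subspace can be estimated when $N$ observations on $p$ covariates are stored on machines of size $n$, which may exchange $B$ bits in any number of rounds. Let the link have smoothness $s$ and the design density have smoothness $t$. For $N^{1/2}\le p\ll n$, and for every budget from about $p$ bits per machine upward, the minimax rate is, up to a factor $N^{o(1)}$,
$$N^{-1/2}+(p/N)^{s/2}\min\{(p/N)^{t/2},(p/n_*)^{1/2}\},\qquad n_*=\min(N,\,n+B/p).$$
If $t\ge1$, messages the size of a gradient are as good as pooling. If $t<1$, there is a sharp limit on the number of machines that no number of rounds removes, and matching the pooled rate can cost almost as many bits as the raw data. The lower bound holds for all interactive protocols, even when the link is known. Two distributed algorithms attain it, and are locally efficient whenever the second term is polynomially smaller than the first.

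*Key words and phrases:* central mean subspace, communication complexity, distributed estimation, minimax rate, semiparametric efficiency.

## 1. Introduction

Large data sets are often split across machines, and they often contain many covariates. Mean dimension reduction (Cook and Li, 2002) addresses the second difficulty by assuming
$$E(Y\mid \mathbf x)=g(\boldsymbol\beta^{\rm T}\mathbf x),\tag{1.1}$$
where $\mathbf x\in\mathbb R^p$, the matrix $\boldsymbol\beta$ is $p\times d$, and the link $g$ is unknown. The estimating equations of Ma and Zhu (2014) recover $\boldsymbol\beta$ without the linearity condition and are locally efficient; see also Luo et al. (2014).

Zhu, Xu and Zhu adapt these equations to $m$ machines with $n$ observations each, so that $N=mn$. Every machine sends $O(p)$ numbers per round, and the Hessian is computed on one machine. They state an oracle rate under the condition $n\ge\max(c_1p,N^{c_2})$, with an error bound for the dense estimate that does not track $p$. Their result reflects a common principle: once each machine holds more observations than parameters, a few exchanges of gradients should be as good as pooling. We ask when this principle is true in high dimensions, and what efficiency costs when it is false.

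The related work falls into three groups. The first constructs distributed algorithms. One-shot averaging restricts the number of machines (Zhang et al., 2013), and iteration relaxes the restriction (Jordan et al., 2019; Fan et al., 2023).

The second studies root-$N$ inference from pooled data of growing dimension. Lin et al. (2024) show that the jackknife extends the admissible dimension of smooth Z-estimators from $N^{1/2}$ to $N^{2/3}$. Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026) go further for known smooth functionals of a mean. Xu et al. (2026) treat single-index models with Gaussian designs of fitted dimension below $N^{1/2}$.

The third proves lower bounds. For Gaussian means and linear models, about $p$ bits per machine are necessary (Duchi et al., 2014; Braverman et al., 2016), which agrees with the principle above. Stronger obstacles are known for problems with a planted signal (Raz, 2018; Dudeja and Hsu, 2024). In particular, Garg et al. (2021) show that learning a parity with bias $\eta$ from a stream requires memory of order $p^2/\eta$ or exponentially many samples.

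We determine the minimax rate for a coefficient of $\boldsymbol\beta$ jointly in the dimension, the local sample size and the bit budget. The rate, displayed in the abstract, has three consequences.

First, if the design has at least one derivative, then $O(p)$ numbers per machine, up to logarithms, attain the pooled rate. Efficiency holds up to dimension $N^{1-1/(s+t)}$, and this exponent is sharp.

Second, if $t<1$, there is a range of dimensions in which pooled estimation is efficient but short messages tolerate only about $N^s/p^{s+1}$ machines. Beyond that number, the total cost jumps from about $mp$ bits to about $p^{s+2}/N^{s-1}$ bits.

Third, an enlarged budget improves the rate only as much as sending raw observations does.

The main technical step is a lower bound of order $p^2/\eta^2$ bits for detecting a hidden frequency of amplitude $\eta$. It allows arbitrary interaction and far more than $p$ observations per machine.

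Section 2 fixes the setting. Sections 3 and 4 present the two algorithms, and Section 5 gives the lower bound and the minimax rate. Section 6 concludes. All proofs are in the Supplementary Material that follows it.

## 2. A brief review of semiparametric approaches and communication protocols

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ do not depend on $N,n,p$ or $B$. The relation $a\lesssim a'$ means $a\le C(\log N)^Ca'$, and $a\ll a'$ means $a\le N^{-c}a'$ for some $c>0$. Bounds on random quantities hold with probability tending to one, uniformly over the model, and $N$ is always large.

The Hölder class $\mathcal C(r,L)$ consists of functions on $\mathbb R^d$ whose derivatives of orders $0,\ldots,\lceil r\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

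Let $\phi$ be a tensor product of compactly supported Daubechies scaling functions with $D$ continuous derivatives. For dyadic $h$, put $\phi_{h,k}(z)=h^{-d/2}\phi(z/h-k)$ and $\Pi_hG=\sum_k\langle G,\phi_{h,k}\rangle\phi_{h,k}$. We use the following standard facts (Härdle et al., 1998). The $\phi_{h,k}$ are orthonormal and their spans are nested. The operator $\Pi_h$ reproduces polynomials of degree $D$, so $\|G-\Pi_hG\|_\infty\le CLh^r$ on $\mathcal C(r,L)$ for $r\le D$. Each of the first $D$ differentiations of $\sum_kc_k\phi_{h,k}$ costs a factor $C/h$ in $L_2$ and in $L_\infty$.

### 2.2 The efficient score and the protocols

Write $\mathbf x=(z^{\rm T},v^{\rm T})^{\rm T}$ with $z\in\mathbb R^d$, and $\boldsymbol\beta=(\mathbf I_d,\theta^{\rm T})^{\rm T}$. The index is $T=z+\theta^{\rm T}v$, and $\varepsilon=Y-g(T)$. For a given working weight $w(\mathbf x)$, define
$$\widetilde{\mathbf x}=\nabla g(T)\otimes\Big\{v-\frac{E(wv\mid T)}{E(w\mid T)}\Big\},\qquad \mathbf H=E(w\widetilde{\mathbf x}\widetilde{\mathbf x}^{\rm T}).$$
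We call an estimate *locally efficient* if each unit contrast of it is asymptotically linear with the influence function determined by $\mathbf H^{-1}w\widetilde{\mathbf x}\varepsilon$. When $w$ is proportional to $1/\mathrm{var}(Y\mid\mathbf x)$, this is the efficient influence function of Ma and Zhu (2014).

The $N$ observations are independent and identically distributed. In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a public board. The board determines who writes next. Each bit may depend on the board, the writer's data, and public or private randomness. The estimate is a function of the final board and the public randomness. Neither the number of rounds nor the computation is restricted.

## 3. The first distributed algorithm with short messages

### 3.1 The first communication efficient algorithm

A Newton step is nonlinear in the current iterate. In high dimensions, it therefore turns the noise of the iterate into bias. We avoid this by replacing each power of the iterate with a product of independent copies, in the spirit of U-statistic bias corrections.

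Each machine sets aside a bounded number of folds of size $\lfloor n/\log N\rfloor$. A *block* consists of one fold from every machine. The remaining observations form the main block. Every use of data below takes a fresh fold or block. Put
$$\rho_0=\max\{(p/n)^{1/2},N^{-1/(2s)}\},\qquad \rho_N=\max\{(p/N)^{1/2},N^{-1/(2s)}\}.$$

The first machine computes an initial value $\theta_0$ by least squares over a finite class. The class combines an $N^{-1}$-net of the parameter ball with a uniform $\rho_0$-net of the links on $[-\log N,\log N]^d$. The index is clipped to this cube.

A *pass* improves a value $\theta_0$ of accuracy $\rho$. Replace $z$ by $z+\theta_0^{\rm T}v$, so that $T=z+\delta^{\rm T}v$ with $\delta=\theta-\theta_0$. Fix a small $\kappa>0$ and large integers $K,J,D$. Take dyadic bandwidths $b\asymp N^{-\kappa}$ and $h_l\asymp\rho b^{-1-l/K}$ for $0\le l\le K+1$.

*Step 1 (Pilots).* The first machine computes $\widehat F=\sum_k\widehat F_k\phi_{b,k}$ and $\widehat M=\sum_k\widehat M_k\phi_{b,k}$. Here $\widehat F_k$ and $\widehat M_k$ are the fold averages of $w\phi_{b,k}(z)$ and $wv\phi_{b,k}(z)$. Let $\chi=\chi_0(\widehat F\log N)$, where $\chi_0$ is smooth and increases from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Let $\mathcal D_l$ be the set of points within distance $(K+2-l)C_1b$ of $\{\widehat F\ge1/\log N\}$, where $C_1$ exceeds the diameter of the support of $\phi$.

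From one block, form the regressogram $\widehat g$ of $Y$ on $z$, using the cubes of side $\rho$ that meet $\mathcal D_0$. Put
$$\widehat\gamma=\nabla\Pi_b\widehat g,\qquad \widehat\mu=\widehat M/\widehat F,\qquad\widehat{\mathbf x}=\widehat\gamma(z)\otimes\{v-\widehat\mu(z)\}.$$
The first machine computes the fold average $\widehat{\mathbf H}$ of $w\chi\widehat{\mathbf x}\widehat{\mathbf x}^{\rm T}$.

*Step 2 (Iteration with independent copies).* Let $\mathcal K_l$ index the functions $\phi_{h_l,k}$ whose supports meet $\mathcal D_{l+1}$. These supports lie in $\mathcal D_l$. A level-$l$ estimate consists of a link $g_c=\sum_{k\in\mathcal K_l}c_k\phi_{h_l,k}$ and an estimate of $\delta$. At level zero, take the coefficients of $\widehat g$ and the zero matrix.

To form a level-$(l+1)$ estimate, compute $J+1$ level-$l$ estimates from disjoint blocks. Take $c$ from one of them and $\delta_1,\ldots,\delta_J$ from the others. Define
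$$G(\mathbf x)=\sum_{j=0}^J\frac1{j!}\nabla^jg_c(z)[\delta_1^{\rm T}v,\ldots,\delta_j^{\rm T}v].$$
With $\widehat E$ denoting the average over a fresh block, set
$$\begin{aligned}c_k^+&=\langle g_c,\phi_{h_{l+1},k}\rangle+\widehat E\{w\phi_{h_{l+1},k}(Y-G)/\widehat F\},\qquad k\in\mathcal K_{l+1},\\ \mathrm{vec}(\delta^+)&=\mathrm{vec}(\delta_1)+\widehat{\mathbf H}^{-1}\widehat E\{w\chi\widehat{\mathbf x}(Y-G)\}.\end{aligned}\tag{3.1}$$
The pass returns $\theta_0+\delta^+$ from level $K+1$.

We start with $\rho=\rho_0$ and replace $\rho$ by $\max(\rho^2,\rho_N)$ after each pass. The pass with $\rho=\rho_N$ is the last, and its final update uses the main block. Denote its output by $\widehat\theta_1$.

Let $Z_l(\mathbf x)$ be the vector that lists
$$\phi_{h_l,k}/\widehat F\ \ (k\in\mathcal K_l),\qquad \chi\widehat\gamma\otimes v,\qquad \chi\phi_{b,k}\widehat\gamma/\widehat F,$$
omitting entries that vanish identically. Both corrections in (3.1) are linear in $\widehat E\{wZ_{l+1}(Y-G)\}$. Each machine posts only its contribution to this vector, and the first machine posts the update. Thus $\widehat M$ and $\widehat{\mathbf H}$ are never transmitted. Posted numbers are rounded to multiples of $N^{-C}$.

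### 3.2 Theoretical properties of the first distributed algorithm

Fix $d\ge1$, $s\ge\max(2,d)$, $t>0$, $R_0>0$ and $c_0>0$. Let $L$ be a sufficiently large constant.

(C1) *(The Link)* $|g(0)|\le L$, and the partial derivatives of $g$ belong to $\mathcal C(s-1,L)$.

(C2) *(The Covariates)* For every $v$, the conditional density $f(\cdot\mid v)$ of $z$ belongs to $\mathcal C(t,L)$. For all unit vectors $a$, $E\exp\{(a^{\rm T}\mathbf x)^2/L^2\}\le2$.

(C3) *(The Errors)* $E\{\exp(\varepsilon^2/L^2)\mid\mathbf x\}\le2$ and $\mathrm{var}(\varepsilon\mid\mathbf x)\ge1/L$.

(C4) *(The Identifiability)* $|\theta|\le R_0$, and $E\,\mathrm{var}\{g(T)\mid z+\theta'^{\rm T}v\}\ge|\theta'-\theta|^2/L$ whenever $|\theta'|\le2R_0$.

(C5) *(The Sample Size)* $N^{1/2}\le p\le nN^{-c_0}$.

Let $\mathcal P$ be the set of laws satisfying (1.1) and (C1)–(C4). The working weight satisfies $w\ge1/L$ and $w(\cdot,v)\in\mathcal C(t,L)$. We impose no linearity condition and no lower bound on any density, and $v$ may be discrete.

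**Theorem 1.** *Assume (C5) and fix $\kappa_0>0$. The tuning constants can be chosen so that the first algorithm uses a bounded number of rounds and $o\{mp(\log N)^{d+2}\}$ bits, and, uniformly over $\mathcal P$ and unit vectors $a$,*
$$a^{\rm T}\mathrm{vec}(\widehat\theta_1-\theta)=\frac1N\sum_{i=1}^Na^{\rm T}\mathbf H^{-1}w(\mathbf x_i)\widetilde{\mathbf x}_i\varepsilon_i+o_p(N^{-1/2})+O_p\{N^{\kappa_0}(p/N)^{(s+t)/2}\}.\tag{3.2}$$

The summands have bounded fourth moments and variances bounded away from zero. Hence $\widehat\theta_1$ is locally efficient and asymptotically normal when $p\ll N^{1-1/(s+t)}$. In the usual second-order setting $s=t=2$, this permits $p\ll N^{3/4}$, with no restriction on the number of machines beyond $p\ll n$.

## 4. The second distributed algorithm with balancing weights

### 4.1 The second algorithm

The last term of (3.2) arises when rapid oscillations of the link align with those of the design. A rough design can be made smooth by discarding a vanishing fraction of its mass. We learn a weight $\omega(\mathbf x)\in[0,1]$ that imitates this thinning, and use $w\omega$ in place of $w$ in (3.1) during the last pass.

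Let $n_*=\min(N,n+B/p)$ and $n_1=\lfloor n_*/\log^2N\rfloor$. If $B/p\le n$, each machine learns its own weight from $n_1$ of its own covariate vectors. Otherwise $n_1$ vectors from a fresh block are posted, and all machines learn from them.

Put $\zeta=\{p/(bn_*)\}^{1/2}$. We use two families of tests $U(\mathbf x,o)$, which are affine in $o\in[0,1]$. Each test has a rate $\lambda_U$. The first family is
$$U=(1-o)1(z\in\mathcal Q)-Cb^{t\wedge1}h_0^d,\qquad\lambda_U=b^{t\wedge1},$$
where $\mathcal Q$ ranges over the grid cubes of side $h_0$ that meet $\mathcal D_0$. The second is
$$U=o\big[h_l^{-s}w\,a^{\rm T}Z_{l+1}\,(g'-\Pi_{h_l}g')(z+\delta'^{\rm T}v)\big]_{1/\zeta}-\zeta(\log N)^C,\qquad\lambda_U=\zeta/4.$$
Here $[\cdot]_A$ denotes clipping to $[-A,A]$, and $0\le l\le K$. The vector $a$ ranges over a $1/2$-net of the unit sphere, and $\delta'$ over an $N^{-2}$-net of the unit ball. The function $g'$ ranges over a uniform $bN^{-1/2}$-net of the class (C1) on a ball of radius $C\log N$.

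Give each family prior mass $1/2$, spread uniformly, and write $\pi_U$ for the mass of $U$. From the training vectors $\mathbf x_1,\ldots,\mathbf x_{n_1}$, define
$$\omega_i(\mathbf x)=\arg\min_{o\in\{0,1\}}\sum_U\pi_UW_{U,i-1}\lambda_UU(\mathbf x,o),\qquad W_{U,i}=\prod_{j\le i}[1+\lambda_UU\{\mathbf x_j,\omega_j(\mathbf x_j)\}],\tag{4.1}$$
and set $\omega=n_1^{-1}\sum_i\omega_i$. Rule (4.1) is a form of defensive forecasting (Vovk et al., 2005), applied to constraints of the kind used in multicalibration (Hébert-Johnson et al., 2018). Denote the resulting estimate by $\widehat\theta_2$.

### 4.2 Theoretical properties of the second distributed algorithm

**Theorem 2.** *Assume (C5) and $B\ge mp(\log N)^{d+2}$, and fix $\kappa_0>0$. For suitable tuning constants, the second algorithm uses a bounded number of rounds and at most $B$ bits. Moreover, $\widehat\theta_2$ satisfies (3.2) with the last term replaced by*
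$$O_p\{N^{\kappa_0}(p/N)^{s/2}(p/n_*)^{1/2}\}.$$

The better of the two algorithms therefore has remainder of order $N^{\kappa_0}\Delta_N$, where
$$\Delta_N=(p/N)^{s/2}\min\{(p/N)^{t/2},(p/n_*)^{1/2}\}.$$

## 5. The lower bound for interactive algorithms

### 5.1 A testing problem with a hidden frequency

Let an observation $X$ have law $Q$, under which a component $u$ of $X$ is $N(0,\mathbf I_q)$. For $\xi\in\mathbb R^q$, let $Q_\xi$ be a probability law with
$$\frac{dQ_\xi}{dQ}=1+\eta\psi_\xi(X),\qquad\psi_\xi(X)=\sum_{k=\pm1,\pm2}a_k(X)e^{\mathrm ik\xi^{\rm T}u}\in\mathbb R,\qquad\sum_k|a_k|\le1.\tag{5.1}$$
Let $\pi$ be the law $N(0,q^{-1}\log^2N\,\mathbf I_q)$, and put $\ell=\lceil(\log N)^{1/2}\rceil$. This is a weak-signal form of the continuous learning with errors problem of Bruna et al. (2021). We make no computational assumption about it.

**Theorem 3.** *Suppose that $N^{1/3}\le q\le n$ and*
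$$\eta^2(n+B/q)\le qe^{-6\ell}.\tag{5.2}$$
*Then the total variation distance between the laws of the board under $Q^{\otimes N}$ and under $\int Q_\xi^{\otimes N}\pi(d\xi)$ tends to zero, uniformly over $B$-bit protocols and over families (5.1).*

Thus, up to a factor $N^{o(1)}$, detection requires either that one machine hold $q/\eta^2$ observations or that the budget suffice to post that many.

### 5.2 The minimax rate

Let $\mathcal R_N(B)$ be the infimum of the numbers $r$ for which some $B$-bit protocol satisfies $\sup_{\mathcal P}\mathrm{pr}(|\widehat\theta_{11}-\theta_{11}|>r)\le1/4$.

**Theorem 4.** *Under (C5), for every $B$,*
$$\mathcal R_N(B)\ge cN^{-1/2}+e^{-C\sqrt{\log N}}\Delta_N.$$
*The bound remains valid if the link is revealed to all machines. If $B\ge mp(\log N)^{d+2}$, then*
$$\mathcal R_N(B)=N^{o(1)}(N^{-1/2}+\Delta_N).$$

Comparing $\Delta_N$ with $N^{-1/2}$ in Theorems 1, 2 and 4 gives the cost of efficiency.

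**Corollary 1.** *Assume (C5), and put $n_0=p^{s+1}/N^{s-1}$.*

1. *If $p\ll N^{1-1/(s+t)}$ or $n_0\ll n$, then $mp(\log N)^{d+2}$ bits suffice for local efficiency.*
2. *If $N^{1-1/(s+t)}\ll p$ and $n\ll n_0\ll N$, then local efficiency is attainable when $pn_0\ll B$. No protocol is uniformly root-$N$ consistent when $B\ll pn_0$.*
3. *If $N^{1-1/(s+t)}\ll p$ and $N\ll n_0$, then no estimate is uniformly root-$N$ consistent, even with pooled data.*

The second case can occur only when $t<1$. For example, take $d\le2$, $s=2$, $t=1/2$, $p=N^{0.65}$ and $m=N^{0.1}$. The pooled data permit local efficiency, and each machine has $n=N^{0.9}\gg p$ observations. Nevertheless, root-$N$ estimation needs $N^{1.6-o(1)}$ bits. All local gradients together contain about $N^{0.75}$ numbers, all local Hessians about $N^{1.4}$, and the raw data about $N^{1.65}$.

If $t<1$, $p\ge N^{s/(s+1)}$ and $n\ll N$, then matching the pooled rate requires $pN^{1-o(1)}$ bits.

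## 6. Conclusion

Whether exchanging gradients can replace pooling depends on the smoothness of the design. With one derivative it can, in every dimension allowed by (C5). With less, the rate can be governed by the number of observations that can be brought together in one place.

Our rates are sharp up to $N^{o(1)}$, so they do not decide the boundary cases of Corollary 1. The algorithms are designed to establish the rates. They use known smoothness constants and a given working weight, and the initial value and the balancing weights involve exhaustive local searches. Practical and adaptive versions remain to be developed.

## Supplementary Material

### S1. Proof of Theorem 1

Take $\kappa$ so small that $\rho_0\le b^{C_2}$ for a large constant $C_2=C_2(d,s,t)$. Then $h_{K+1}\le b^2$. Put $\tau=b^{(t\wedge1)/4}$. Choose $K$ and $J$ with $\tau^{K/2}+b^J\le1/N$, and then choose $D>J$ large. Every value of $\rho$ that is used satisfies
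$$\rho^{-d}\le N^{1/2}\le p\le N\rho^2.\tag{S.1}$$
Write $r_l=g-\Pi_{h_l}g$. Polynomial reproduction and (C1) give
$$\|g-\Pi_hg\|_\infty\le Ch^s,\quad\|\nabla(g-\Pi_hg)\|_\infty\le Ch,\quad\|\nabla^j\Pi_hg\|_\infty\le Ch^{1-j}\quad(1\le j\le D).$$

*The initial value.* The finite class has log-cardinality $\lesssim p+\rho_0^{-d/s}\lesssim p$. Its members are $\lesssim1$, and one of them is within $C\rho_0$ of $g(T)$ in $L_2$. Bernstein's inequality and a union bound give the usual least squares bound $\lesssim\rho_0$ on the $L_2$ error. By (C4), $|\theta_0-\theta|\lesssim\rho_0$.

*The information matrix.* Take $|A|=1$ and $\theta'=\theta+yA$. In (C4), approximate $g(T)$ by $(g-yG_0)(z+\theta'^{\rm T}v)$, where $G_0$ is bounded and Lipschitz. Letting $y\to0$ gives $E\{\nabla g(T)^{\rm T}A^{\rm T}v-G_0(T)\}^2\ge1/L$. Such functions are dense in $L_2$, so $\mathbf H\ge L^{-2}\mathbf I$.

*The pilots.* Consider a pass with $|\delta|\lesssim\rho$. Put $\bar f=wf$, $F(z)=E_v\bar f(z\mid v)$ and $M(z)=E_v\{v\bar f(z\mid v)\}$. For unit $a$, both $F$ and $a^{\rm T}M$ belong to $\mathcal C(t,C)$.

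The coefficient errors of $\widehat F$ and $\widehat M$ have total mean square $\lesssim pb^{-d}/n$. Their uniform errors are therefore $\lesssim b^{t\wedge1}+b^{-d}(p/n)^{1/2}\lesssim\tau^4$. Consequently $F$ and $\widehat F$ are at least $1/(2\log N)$ within distance $b$ of $\mathcal D_0$. Since $F$ is Hölder and $z$ is sub-Gaussian, $\mathcal D_0$ lies in the ball of radius $\log N$.

Each regressogram cell contains $\gtrsim N\rho^d$ observations, and $\max_i|\delta^{\rm T}v_i|\lesssim\rho$. By (S.1), $\sup_{\mathcal D_0}|\widehat g-g|\lesssim\rho+(N\rho^d)^{-1/2}\lesssim\rho$. A sub-Gaussian sample covariance matrix in dimension $O(p)$ has operator error $\lesssim(p/n)^{1/2}$ on one fold (Vershynin, 2018). We obtain
$$\sup_{\mathcal D_1}\{|\widehat F-F|+|\widehat\mu-M/F|+|\widehat\gamma-\nabla g|\}+\|\widehat{\mathbf H}-E(w\chi\widehat{\mathbf x}\widehat{\mathbf x}^{\rm T})\|\lesssim\tau^4.\tag{S.2}$$

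The analogues of $F$ and $M$ for the true index replace $\bar f(y\mid v)$ by $\bar f(y-\delta^{\rm T}v\mid v)$. They differ from $F$ and $M$ by $\lesssim\rho^{t\wedge1}$. Also, $|T-z|\lesssim\rho$ outside an event whose probability is smaller than every power of $1/N$. For unit $a$, Jensen's inequality gives $E(a^{\rm T}\widetilde{\mathbf x})^4\le C$. It follows that $E[\chi\{a^{\rm T}(\widehat{\mathbf x}-\widetilde{\mathbf x})\}^2]\lesssim\tau^2$.

For every $A>0$, we have $\mathrm{pr}(\chi<1)\le\mathrm{pr}(|z|>A)+CA^d/\log N$. This probability therefore tends to zero, and
$$\|\widehat{\mathbf H}-\mathbf H\|\to0,\qquad\sup_{|a|=1}E\{a^{\rm T}(\chi\widehat{\mathbf x}-\widetilde{\mathbf x})\}^2\to0.\tag{S.3}$$

From now on we condition on pilots with these properties. The vector $Z_l$ has length $O(p\log^dN)$, and $\|E(Z_lZ_l^{\rm T})\|\lesssim1$. The linear map from $\widehat E\{wZ_{l+1}(Y-G)\}$ to the corrections in (3.1) also has norm $\lesssim1$.

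**Lemma S1.** *Suppose that the $z$-derivatives of $f_1(z,v)$ of order $j<D$ are bounded by $Ch_{l+1}^{-j}$. For unit $a$, any $\delta'$, and any $g'$ satisfying (C1),*
$$\Big|E_v\int a^{\rm T}Z_{l+1}f_1\,(g'-\Pi_{h_l}g')(z+\delta'^{\rm T}v)\,dz\Big|\lesssim1/N.$$

*Proof.* Let $A$ be the part of $a$ that multiplies $\chi\widehat\gamma\otimes v$, arranged as a matrix. For fixed $v$, the function $a^{\rm T}Z_{l+1}f_1$ is supported in $\mathcal D_1$. Its $j$th derivatives are $\lesssim h_{l+1}^{-j-d/2}(1+|A^{\rm T}v|)$.

Let $\Psi$ be its translate by $\delta'^{\rm T}v$. Since $g'-\Pi_{h_l}g'$ is orthogonal to $\Pi_{h_l}\Psi$, we may replace $\Psi$ by $\Psi-\Pi_{h_l}\Psi$. This difference has $L_1$ norm $\lesssim b^{(D-1)/K}N^{1/4}(1+|A^{\rm T}v|)$. The claim follows for large $D$. ∎

**Lemma S2.** *Suppose that machine $j$ uses the weight $w\omega_j$ in (3.1), where $0\le\omega_j\le1$ is a fixed function. Suppose that, for every $j$, every $l\le K$ and every grid cube $\mathcal Q$ of side $h_0$ meeting $\mathcal D_0$,*
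$$E\{(1-\omega_j)1(z\in\mathcal Q)\}\lesssim\tau^4h_0^d,\qquad|E\{w\omega_jZ_{l+1}r_l(T)\}|\lesssim\Delta,\tag{S.4}$$
*where $1/N\le\Delta\le\rho$. Then the output of the pass has error $\lesssim(p/N)^{1/2}+\Delta$. In the last pass, it satisfies (3.2) with the last term replaced by $O_p(\Delta\log^CN)$.*

*Proof.* *The mean of one update.* Let $c^*=(\langle g,\phi_{h_l,k}\rangle)_{k\in\mathcal K_l}$, $e=c-c^*$, $\Gamma_j=\delta_j-\delta$ and $h=h_l$. On $\mathcal D_{l+1}$, the functions $g_{c^*}$ and $\Pi_hg$ agree, as do their derivatives. There,
$$g(T)-G=r_l(T)-g_e(z)-\{\nabla\Pi_hg(z)\otimes v\}^{\rm T}\mathrm{vec}(\Gamma_1)-R_1+R_2.\tag{S.5}$$
Here $R_2$ is the remainder after the order-$J$ Taylor expansion of $\Pi_hg(z+\delta^{\rm T}v)$ about $z$, and
$$R_1=\sum_{j=1}^J\frac{\nabla^jg_e[\delta_1^{\rm T}v,\ldots,\delta_j^{\rm T}v]}{j!}+\sum_{j=2}^J\frac{\nabla^j\Pi_hg[\delta_1^{\rm T}v,\ldots,\delta_j^{\rm T}v]-\nabla^j\Pi_hg[\delta^{\rm T}v,\ldots,\delta^{\rm T}v]}{j!}.$$
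Because $f\le L$ and $v$ is sub-Gaussian,
$$\begin{aligned}\|\nabla^jg_e[A_1^{\rm T}v,\ldots,A_j^{\rm T}v]\|_{L_2}&\le Ch^{-j}|e|\textstyle\prod_i|A_i|,\\ \|\nabla^j\Pi_hg[A_1^{\rm T}v,\ldots,A_j^{\rm T}v]\|_{L_2}&\le Ch^{1-j}\textstyle\prod_i|A_i|\qquad(j\ge1),\end{aligned}\tag{S.6}$$
and $\|R_2\|_{L_2}\lesssim b^J\le1/N$. These bounds persist after multiplication by $1+|A^{\rm T}v|$ with $|A|\le1$.

By nesting, $\langle g_{c^*},\phi_{h_{l+1},k}\rangle=\langle g,\phi_{h_{l+1},k}\rangle$ for $k\in\mathcal K_{l+1}$. Given the inputs, the output errors therefore have mean
$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\begin{pmatrix}e\\ \mathrm{vec}(\Gamma_1)\end{pmatrix}+\mathcal L\{r_l(T)-R_1+R_2\}.\tag{S.7}$$
Here $\mathcal L$ is a linear map on $L_2$ of norm $\lesssim1$, and $|\mathcal Lr_l(T)|\lesssim\Delta$. Clearly $\|A_{12}\|\lesssim1$. We claim that the other three blocks have norm $\lesssim\tau$.

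First take $\omega_j\equiv1$. Then $A_{11}e$ lists coefficients of $(1-F/\widehat F)g_e$, and (S.2) applies. Next, $E(w\chi\widehat{\mathbf x}\mid z)$ is uniformly $\lesssim\tau^4$, which bounds $A_{21}$. The same fact and (S.2) show that $E[w\chi\widehat{\mathbf x}\{\nabla\Pi_hg\otimes v\}^{\rm T}]$ is within $\lesssim\tau^4$ of $\widehat{\mathbf H}$, which bounds $A_{22}$.

For general $\omega_j$, (S.4) gives
$$E\{(1-\omega_j)(a^{\rm T}Z_{l+1})^2\}\lesssim\tau^2\qquad(|a|=1).\tag{S.8}$$
For the entries that depend only on $z$, this follows by summing over cubes. For the entries that contain $v$, it follows from the Cauchy–Schwarz inequality and $E\{(1-\omega_j)1(z\in\mathcal D_0)\}\lesssim\tau^4$. By (S.8), the weights change each block by $\lesssim\tau$. This proves the claim.

*The bias.* Expression (S.7) is affine in each of the $J+1$ independent inputs. Its expectation is thus obtained by inserting their means. Let $\bar e_l$ and $\bar\Gamma_l$ be the mean errors at level $l$. By (S.6) and induction, both are $\lesssim\rho$, and
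$$|\bar e_{l+1}|\lesssim\tau|\bar e_l|+|\bar\Gamma_l|+\Delta,\qquad|\bar\Gamma_{l+1}|\lesssim\tau(|\bar e_l|+|\bar\Gamma_l|)+\Delta.$$
Hence $y_l=\tau^{1/2}|\bar e_l|+|\bar\Gamma_l|$ satisfies $y_{l+1}\lesssim\tau^{1/2}y_l+\Delta$. It follows that $|\bar\Gamma_{K+1}|\lesssim\Delta$.

We also have $\max_k|Ec_k|\lesssim h_l^{d/2}$ at every level. This holds at level zero. If it holds at level $l$, then $G$ evaluated at the mean inputs is bounded by a function of $v$ whose moments are $\lesssim1$. The bound then passes through (3.1), because $f\le L$ and $\int|\phi_{h,k}|\le Ch^{d/2}$.

*The variance.* We show by induction that each estimate $(c,\delta_j)$ has covariance norm $\lesssim1/N$. If this holds for the inputs, (S.1) gives $E|e|^2+E|\delta_j|^2\lesssim\rho^2$. Averaging over the independent inputs at fixed $\mathbf x$ gives
$$E\,G(\mathbf x)^2\lesssim\big\{1+|(E\delta_1)^{\rm T}v|^2/h^2+|v|^2/(Nh^2)\big\}^J.$$
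The right side depends only on $v$, and its moments are $\lesssim1$. The expected conditional covariance of the output therefore has norm $\lesssim1/N$.

Now take a unit contrast of (S.7). By (S.6), its gradient in any one input has norm $\lesssim1+\Lambda$. For a contrast of $\delta^+$, the bound is $\lesssim\tau+\Lambda$. Here $\Lambda$ is a bounded sum of nonempty products of distinct factors among $|e|/h,|\delta_1|/h,\ldots,|\delta_J|/h$. These factors are independent, so $E\Lambda^2\lesssim(\rho/h)^2\lesssim\tau^2$. By the Efron–Stein inequality, the contrast has variance $\lesssim1/N$ in general and $\lesssim\tau^2/N$ for $\delta^+$. This completes the induction and proves the first assertion.

*The last update.* Subtract $\widehat{\mathbf H}^{-1}\widehat E(w\omega_j\chi\widehat{\mathbf x}\varepsilon)$ from $\mathrm{vec}(\delta^+-\delta)$. The remainder has mean $\lesssim\Delta$. We have $|\chi a^{\rm T}\widehat{\mathbf x}|\lesssim1+|A^{\rm T}v|$ for $a=\mathrm{vec}(A)$ of unit length. By (S.5), (S.6) and the preceding paragraph, the remainder has covariance norm $\lesssim(\rho^2+h_K^{2s}+\tau^2)/N$, which is $o(1/N)$.

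By (S.3) and (S.8), we may replace $\widehat{\mathbf H}^{-1}\omega_j\chi\widehat{\mathbf x}$ by $\mathbf H^{-1}\widetilde{\mathbf x}$ at a cost $o_p(N^{-1/2})$ in each contrast. The main block contains $N-o(N)$ observations, so extending the average to all observations has the same cost. ∎

To prove Theorem 1, take $\omega_j\equiv1$. Write $\bar f=\Pi_{h_{l+1}}\bar f+O(h_{l+1}^t)$, and apply Lemma S1 to the first term. This gives (S.4) with
$$\Delta=h_{K+1}^{s+t}+1/N\lesssim b^{-3(s+t)}\rho^{s+t}+1/N\lesssim\rho^2.$$
Each pass thus turns accuracy $\rho$ into accuracy $\max(\rho^2,\rho_N)$, and a bounded number of passes reaches $\rho_N$. If $\rho_N=(p/N)^{1/2}$, the last pass gives (3.2) for small $\kappa$. Otherwise $\rho_N^s=N^{-1/2}$ and $\Delta\ll N^{-1/2}$, so (3.2) holds again.

It remains to count bits. Rounding does not affect the bounds on the pilots. Step 2 composes boundedly many polynomial maps whose coefficients and arguments are $N^{O(1)}$ with probability tending to one. Rounding to $O(\log N)$ bits thus changes its output by at most $1/N$. Each machine posts $O(p\log^dN)$ numbers. The protocol is aborted on the negligible event that these size bounds fail. ∎

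### S2. Proof of Theorem 2

**Lemma S3.** *Suppose that $|\lambda_UU|\le1/2$ and $E\max_oU(\mathbf x,o)^2\le V_U$ for every test. Suppose also that some $\omega^*(\mathbf x)\in[0,1]$ satisfies $EU\{\mathbf x,\omega^*(\mathbf x)\}\le0$ for every test. With probability at least $1-2N^{-2}$, rule (4.1) gives, for all $U$,*
$$E_{\mathbf x}U\{\mathbf x,\omega(\mathbf x)\}\le\frac{2\log(N^2/\pi_U)}{n_1\lambda_U}+2\lambda_UV_U.$$

*Proof.* The choice $\omega_i$ does at least as well as $\omega^*$ at every $\mathbf x$. Hence $\sum_U\pi_UW_{U,i}$ is a nonnegative supermartingale.

Put $m_{U,i}=\lambda_UE_{\mathbf x}U\{\mathbf x,\omega_i(\mathbf x)\}$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the process
$$\sum_U\pi_UW_{U,i}^{-1}\exp\Big(\sum_{j\le i}m_{U,j}-2i\lambda_U^2V_U\Big)$$
is also a nonnegative supermartingale. With the stated probability, both processes are at most $N^2$ at time $n_1$. Multiply their $U$th terms and take logarithms. The claim follows because $U$ is affine in $o$. ∎

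We now construct $\omega^*$. Choose $\iota=Cb^{t\wedge1}$ with $|\Pi_b\bar f-\bar f|\le\iota$. Let $\Theta$ be smooth, with bounded derivatives of every positive order, and with $(y-3)_+\le\Theta(y)\le(y-1)_+$. Put
$$f_1=\iota\,\Theta(\Pi_b\bar f/\iota),\qquad\omega^*=f_1/\bar f,$$
where $0/0=1$. Then $0\le f_1\le\bar f\le f_1+4\iota$. Hence $\omega^*$ passes the tests of the first family.

The $j$th derivatives of $f_1$ are $O(b^{-2j})$, so Lemma S1 applies to $f_1$. The unclipped expression in a test of the second family has second moment $\lesssim1$. Clipping it therefore changes any weighted mean by $\lesssim\zeta$. Since $h_l^{-s}/N\le N^{-1/2}\le\zeta$, the weight $\omega^*$ also passes these tests.

When observations are posted, we post the rounded values of $\mathbf x$ and $w(\mathbf x)$ and the label of the cube containing $z$. All tests are then evaluated on this summary. This changes their means by at most $N^{-2}$. It costs $O(n_1p\log N)=o(B)$ bits.

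For the first family, $V_U\lesssim h_0^d$ and $\log(1/\pi_U)\lesssim1$. Also $n_1h_0^d\gtrsim n/p\ge b^{-2}$. Lemma S3 thus gives the first bound in (S.4).

For the second family, $V_U\lesssim1$. The entropy bound for Hölder classes and $d\le s$ give
$$\log(1/\pi_U)\lesssim p+(N^{1/2}/b)^{d/s}\lesssim p/b.$$
Lemma S3 bounds each of these tests by $\lesssim\zeta$. Removing the clipping and the nets gives the second bound in (S.4), with
$$\Delta=h_{K+1}^s\zeta+bN^{-1/2}\lesssim b^{-3s-1}\rho_N^s(p/n_*)^{1/2}+bN^{-1/2}.$$
A union bound covers all machines. If $\rho_N=(p/N)^{1/2}$, Lemma S2 proves the theorem. Otherwise $\Delta\ll N^{-1/2}$ by (C5), and Lemma S2 again applies. ∎

### S3. Proof of Theorem 3

We reveal a few observations in addition to the board, until the others almost cease to lower the likelihood ratio. We then show that so few observations cannot detect the signal, however they were selected. Revealing coordinates to restore regularity is an idea from communication lifting (Göös et al., 2020). Here all observations share one secret $\xi$, and we need a different rule for choosing what to reveal.

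Put $r=2\lfloor q/\log^2N\rfloor$. Call a collection of observations *generic* if $|\sum_ik_iu_i|^2\ge q|k|^2/4$ for every vector $k$ with entries in $\{0,\pm1,\pm2\}$ and at most $r$ nonzero entries. Under $Q$, the full sample fails to be generic with probability at most $(5N)^re^{-q/4}\to0$. For a generic collection, expanding (5.1) gives
$$\Big|\int\prod_{i\in I}\psi_\xi(X_i)\,\pi(d\xi)\Big|\le e^{-|I|(\log N)^2/8}\le N^{-5|I|}\qquad(1\le|I|\le r).\tag{S.9}$$

**Lemma S4.** *Let $y_1,\ldots,y_k\in[-1,1]$ be random variables with $k\le N$, and let $j$ be a positive even integer. Suppose that $|E\prod_{i\in I}y_i|\le N^{-4|I|}$ for $1\le|I|\le j$. Then $E(\sum_iy_i)^j\le2(kj)^{j/2}$. If also $0\le\eta\le1/2$ and $k\eta^2\le cj$ for a small absolute constant $c$, then*
$$E\prod_i(1+\eta y_i)\ge1-2^{-j}-2N^{-3}.$$

*Proof.* Replace the $y_i$ by conditionally independent signs with means $y_i$. This preserves multilinear moments and, by Jensen's inequality, does not decrease the $j$th moment of the sum. Let $S$ be the sum of the signs, and let $E_0$ denote expectation under uniform signs.

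A polynomial of degree at most $j$ whose Walsh coefficients are bounded by $A$ has expectation within $2AN^{-3}$ of its $E_0$-expectation. The coefficients of $S^j$ are bounded by $E_0S^j\le(kj)^{j/2}$. This proves the first claim.

The product equals $(1-\eta^2)^{k/2}e^{\lambda S}$, where $\lambda=\operatorname{artanh}\eta$. Replacing the exponential by its Taylor polynomial of odd degree $j-1$ gives a pointwise lower bound. Under $E_0$, the $L_1$ error is at most
$$E_0\big(|\lambda S|^je^{|\lambda S|}\big)/j!\le\sqrt2\,(2e^2k\lambda^2/j)^{j/2}e^{k\lambda^2}\le2^{-j}.$$
The lower bound therefore has $E_0$-mean at least $1-2^{-j}$. Its other Walsh coefficients are at most $\eta+2^{-j}\le1$ in absolute value. This proves the second claim. ∎

**Lemma S5.** *Let $\nu$ be a positive measure of mass at most $2$ with $\nu\le e^{2r}\pi$. Then*
$$Q\Big\{\Big|\int\psi_\xi(X)\,\nu(d\xi)\Big|>N^{-5}\Big\}\le e^{-q}.$$

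*Proof.* We use the sharp Hausdorff–Young inequality (Beckner, 1975), as Bobkov and Chistyakov (2014) do for densities of sums. For $\widehat f(y)=\int e^{-2\pi\mathrm i\xi^{\rm T}y}f(\xi)\,d\xi$, $j\ge2$ and $j'=j/(j-1)$, it states that
$$\|\widehat f\|_j\le(j'^{1/j'}/j^{1/j})^{q/2}\|f\|_{j'}.$$
If $f\ge0$ and $\int f\le1$, it follows that $\int|\widehat f|^j\le(e/j)^{q/2}\|f\|_\infty$.

Apply this to the density of $\nu/2$, with $j=e^7q/\log^2N$. Bound the Gaussian densities of $u$ and $\xi$ by their maxima. For $k=1,2$,
$$E\Big|\frac12\int e^{\mathrm ik\xi^{\rm T}u}\nu(d\xi)\Big|^j\le e^{2r}\Big(\frac{eq}{j\log^2N}\Big)^{q/2}=e^{2r-3q}.$$
By Markov's inequality, the probability in question is at most $2(2N^5)^je^{2r-3q}\le e^{-q}$. ∎

For a set $\mathcal F$ of indices on one machine, write $L_\xi(X_{\mathcal F})=\prod_{i\in\mathcal F}\{1+\eta\psi_\xi(X_i)\}$. Let $\pi_S$ denote $\pi$ conditioned on $S$. Put $\sigma=e^{-5\ell}/2$.

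**Lemma S6.** *Suppose that $\pi(S)\ge e^{-r}$. For $i\in\mathcal F$ and $\mathcal H\subset\mathcal F$, there are sets $\mathcal E_i(\mathcal H,X_{\mathcal H})$ of $Q$-measure at most $e^{-q/2}$ with the following property. If $X_{\mathcal F}$ is generic and $\int L_\xi(X_{\mathcal F})\,\pi_S(d\xi)<1-N^{-3}$, then some $i\in\mathcal F$ satisfies*
$$\mathrm{pr}_{\mathcal H}\{i\notin\mathcal H,\ X_i\in\mathcal E_i(\mathcal H,X_{\mathcal H})\}\ge\sigma,\tag{S.10}$$
*where $\mathcal H$ is a uniformly random subset of $\mathcal F$.*

We call an index that satisfies (S.10) *exposed*.

*Proof.* Let $\mathcal T=\mathcal H_1\cap\cdots\cap\mathcal H_\ell$ be the intersection of independent uniform subsets of $\mathcal F$. Put $\eta'=2^\ell\eta$. By (5.2), $\eta'\le1/2$ and $n\eta'^2/r\to0$. Moreover,
$$L_\xi(X_{\mathcal F})=E_{\mathcal T}\prod_{i\in\mathcal T}\{1+\eta'\psi_\xi(X_i)\}.$$

Start from the measure $\pi_S$ and visit the indices in increasing order. At each $i\in\mathcal T$, multiply the measure by $1+\eta'\psi_\xi(X_i)$. Then delete all $\xi$ at which the running product exceeds $e^r$. Let $\nu_i$ be the measure just before index $i$ is visited. It satisfies $\nu_i\le e^{2r}\pi$, and it depends only on the earlier members of $\mathcal T$ and their observations.

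If $\nu_i$ has mass at most $2$, let $\mathcal B_i$ be the exceptional set of Lemma S5 for $\nu_i$. Otherwise let $\mathcal B_i$ be empty. Then $Q(\mathcal B_i)\le e^{-q}$.

Suppose that $X_i\notin\mathcal B_i$ for all $i$. By induction, each multiplication changes the mass by at most $N^{-5}$, and the mass never exceeds $2$. A point $\xi$ is deleted only if a partial sum of the $\eta'\psi_\xi(X_i)$ exceeds $r$. By (S.9) and the first part of Lemma S4, the total deleted mass is at most
$$2e^{2r}\cdot2n(n\eta'^2/r)^{r/2}\le e^{-r}.$$
The final mass is thus at least $1-2N^{-4}$. All products are nonnegative, so
$$\int L_\xi(X_{\mathcal F})\,\pi_S(d\xi)\ge1-2N^{-4}-\sum_i\mathrm{pr}_{\mathcal T}(X_i\in\mathcal B_i).$$
Under the hypothesis of the lemma, some $i$ therefore has $\mathrm{pr}_{\mathcal T}(X_i\in\mathcal B_i)\ge N^{-4}/2$.

We amplify this probability by an intersection argument familiar from percolation (Grimmett, 1999). Define
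$$\mathcal E_i(\mathcal H,X_{\mathcal H})=\{x:\mathrm{pr}(x\in\mathcal B_i\mid\mathcal H_1=\mathcal H)>N^{-6}\},$$
where the probability is over $\mathcal H_2,\ldots,\mathcal H_\ell$. By Markov's inequality, $Q(\mathcal E_i)\le N^6e^{-q}\le e^{-q/2}$. By symmetry and independence of the $\ell$ subsets,
$$\mathrm{pr}_{\mathcal T}(X_i\in\mathcal B_i)\le\{\mathrm{pr}_{\mathcal H}(X_i\in\mathcal E_i)\}^\ell+\ell N^{-6}.$$
Hence $\mathrm{pr}_{\mathcal H}(X_i\in\mathcal E_i)\ge N^{-5/\ell}\ge e^{-5\ell}$. The set $\mathcal E_i$ does not depend on whether $i\in\mathcal H$, which gives (S.10). ∎

*Extending the board.* By conditioning on all randomness, we may assume that the protocol is deterministic. There are at most $2^B$ final boards. The data that lead to a given board form a product set, with one factor for each machine.

After the protocol ends, each machine announces whether its own sample is generic. If it is not, the machine fails. Otherwise it continues as follows, using only the original board and its own data.

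Its *state* consists of the revealed observations, the set $\mathcal F$ of unrevealed indices, and the set $\mathcal A$ of values of $X_{\mathcal F}$ consistent with everything announced. Under $Q$, given the announcements, the machines are independent. Each $X_{\mathcal F}$ has law $Q^{\otimes\mathcal F}$ conditioned on $\mathcal A$, a set that almost surely has positive measure. Put
$$L_{\mathcal A}(\xi)=E_Q\{L_\xi(X_{\mathcal F})\mid\mathcal A\},\qquad S=\{\xi:L_{\mathcal A}(\xi)<1-N^{-2}\}.$$

If $\pi(S)<e^{-r}$, the machine stops. Otherwise it applies Lemma S6 to $S$. If an exposed index exists, it announces the smallest one and reveals that observation. If not, it announces "none". It then updates its state and repeats. It fails if it announces "none" $N^4$ times in a row.

Whenever the machine continues, the conditional mean of $\int L_\xi\,\pi_S(d\xi)$ on $\mathcal A$ is below $1-N^{-2}$. This integral is nonnegative, so it is below $1-N^{-3}$ with conditional probability at least $N^{-3}$. By Lemma S6, each announcement reveals an observation with at least this probability. There are at most $2N$ runs of announcements in total. The probability of a failure through repeated "none" is therefore at most $2Ne^{-N}$.

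*Few observations are revealed.* Let the machines act in order, and put $k_0=\lceil8(B/q+1)/\sigma\rceil$. The *record* lists the first $k_0$ revealed indices $i_1,\ldots,i_{k_0}$ and, for each, the number of times its machine announced "none" just before. There are at most $N^{5k_0}$ records.

Let $\mathcal H$ be an independent uniform subset of $\{1,\ldots,N\}$. Call step $j$ a *hit* if $i_j\notin\mathcal H$ and $X_{i_j}$ lies in the set $\mathcal E_{i_j}$ of that step, evaluated at $\mathcal H\cap\mathcal F$. If the data produce at least $k_0$ revelations, (S.10) shows that the expected number of hits is at least $\sigma k_0$. With probability at least $\sigma/2$ over $\mathcal H$, there are then at least $\sigma k_0/2$ hits.

Conversely, fix the board, the record and $\mathcal H$. The set used at step $j$ is then a function of $X_{\mathcal H}$ and $X_{i_1},\ldots,X_{i_{j-1}}$. We take it to be empty if these values do not lead to a continuing state. If $i_j\notin\mathcal H$, then $X_{i_j}$ is independent of these variables under the unconditioned law $Q^{\otimes N}$. Each hit thus has conditional probability at most $e^{-q/2}$.

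A union bound over boards, records and sets of hits gives
$$Q^{\otimes N}(\text{at least }k_0\text{ revelations})\le(2/\sigma)\,2^B(2N^5)^{k_0}e^{-q\sigma k_0/4}\to0,$$
because $q\sigma/\log N\to\infty$ and $q\sigma k_0/8\ge B+q$.

*The likelihood ratio.* With $Q$-probability tending to one, the full sample is generic, no machine fails, and the set $I$ of revealed indices has at most $k_0$ elements. We work on this event. Let $\mathcal A_1,\ldots,\mathcal A_m$ be the final sets. The likelihood ratio of the extended board is
$$\mathrm{LR}=\int\prod_{j=1}^mL_{\mathcal A_j}(\xi)\prod_{i\in I}\{1+\eta\psi_\xi(X_i)\}\,\pi(d\xi).$$

Let $\Omega$ be the set on which $L_{\mathcal A_j}\ge1-N^{-2}$ for all $j$. The stopping rule gives $\pi(\Omega^c)\le Ne^{-r}$. Put $r'=2\lfloor r/(20\log N)\rfloor$. By (S.9), the variables $\psi_\xi(X_i)$, $i\in I$, satisfy the moment condition of Lemma S4 under $\pi_\Omega$ with $j=r'$. By (5.2), $k_0\eta^2\le Cqe^{-\ell}=o(r')$. Therefore
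$$\mathrm{LR}\ge(1-N^{-2})^m\,\pi(\Omega)\,(1-2^{-r'}-2N^{-3})=1-o(1).$$
The total variation distance for the extended board equals $E_Q(1-\mathrm{LR})_+$, which tends to zero. The original board is a function of the extended one. ∎

### S4. Proof of Theorem 4

If $n+B/p>N$, we give all the data to one machine and let it announce the outcome of a test with one bit. This can only help, and it leaves $n_*=N$ unchanged. We may therefore assume $n+B/q\le2n_*$, where $q=p-d-1$.

*The family.* As in Robins et al. (2009), we align two small perturbations so that their product moves the target. Put
$$h=\frac{\{q/(10N)\}^{1/2}}{\log N},\qquad\eta=e^{-3\ell}\Big(\frac q{n+B/q}\Big)^{1/2},\qquad\alpha_0=\min(h^t,\eta/4).$$
By (C5) and $s\ge2$, we have $h^s\le\eta/4$. Define
$$g_0(y)=y_1+\sum_{k=2}^d(1+y_k^2)^{1/2},\qquad g(y)=g_0(y)-h^s\cos(y_1/h).$$
For $\alpha\in\{0,\alpha_0\}$, choose $\vartheta\in[\alpha h^s/4,\alpha h^s/2]$ with
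$$\vartheta=(\alpha h^s/2)\cos(\vartheta/h).\tag{S.11}$$
Such a value exists by the intermediate value theorem.

For $\delta\in\mathbb R^q$, let $z$ and $u$ be independent standard Gaussian vectors, and put $\varphi=(z_1+\delta^{\rm T}u)/h$. Draw a sign $V$ with conditional mean $\alpha\cos\varphi$. Then draw a sign $W$ with conditional mean $\vartheta V-h^s\cos(\varphi+\vartheta V/h)$. With an independent $e\sim N(0,1)$, set
$$v=(V,u^{\rm T})^{\rm T},\qquad Y=g_0(z)+\delta^{\rm T}u+e+W.$$
Model (1.1) holds with link $g$. The first column of $\theta$ is $(\vartheta,\delta^{\rm T})^{\rm T}$ and its other columns vanish.

*The family lies in $\mathcal P$ when $|\theta|\le R_0$.* Conditions (C1) and (C3) are immediate. The conditional density of $z$ is proportional to the Gaussian density times $1+\alpha V\cos\varphi$, and $\alpha\le h^t$. The law of $\mathbf x$ is also within a factor of two of the law in which $V$ is an independent uniform sign. These facts give (C2).

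For (C4), first note that, for any fixed $A$ and $|a|,|a'|\le A$,
$$\int_{[0,1]^d}\{g(y-a)-g(y-a')\}^2dy\ge c_A|a-a'|^2.\tag{S.12}$$
Indeed, for $g_0$ the difference is $a_1'-a_1$ plus a sum of functions of the single coordinates $y_k$, $k\ge2$. The $k$th function is bounded by $|a_k-a_k'|$. By strict convexity, it is monotone with slope at least $c_A|a_k-a_k'|$ in absolute value. The variance of the difference thus controls the coordinates $k\ge2$, and the triangle inequality controls the first. Finally, $g-g_0$ has Lipschitz constant $h^{s-1}\to0$.

Put $\Gamma=\theta'-\theta$ and $y=z+\theta'^{\rm T}v$. Restrict to $y\in[0,1]^d$ and to the event $|\theta'^{\rm T}v|,|\Gamma^{\rm T}v|\le A$. There the law of $(y,v)$ dominates a constant multiple of Lebesgue measure times the law of $v$ with independent coordinates. Let $v'$ be an independent copy of $v$ under the latter law. By (S.12), the left side of (C4) is at least
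$$cE\big[|\Gamma^{\rm T}(v-v')|^2\,1\{\text{both }v\text{ and }v'\text{ satisfy the restriction}\}\big].$$
The unrestricted expectation is $2|\Gamma|^2$. By the Cauchy–Schwarz inequality, the restriction removes at most $|\Gamma|^2$ when $A$ is large. This proves (C4).

*Reduction to Theorem 3.* Let $X=(z,u,V,W)$, and let $Q$ be the law under which $V$ and $W$ are independent uniform signs. The density of $X$ with respect to $Q$ is
$$(1+\alpha V\cos\varphi)\,[1+W\{\vartheta V-h^s\cos(\varphi+\vartheta V/h)\}].$$
This is a trigonometric polynomial of degree two in $\varphi$. By (S.11), its constant term is exactly one. Its other coefficients have total modulus at most $2(\alpha+h^s)\le\eta$.

Take the prior $\delta\sim N(0,\mathbf I_q/N)$, under which $|\theta|\le R_0$ with probability tending to one. Reveal publicly, at no cost, vectors $\widetilde\delta_1,\ldots,\widetilde\delta_m$ that are conditionally independent with law $N\{\delta,\mathbf I_q/(9n)\}$.

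Let $\mathbf U_j$ be the $n\times q$ matrix of the vectors $u$ on machine $j$. With probability at least $1-me^{-n/2}$, all $\|\mathbf U_j\|^2\le9n$. Machine $j$ can then draw
$$e'\sim N\{0,\mathbf I_n-\mathbf U_j\mathbf U_j^{\rm T}/(9n)\}.$$
Given $\delta$ and all the $X_i$, the vectors $\mathbf U_j\widetilde\delta_j+e'$ are independent across machines, with laws $N(\mathbf U_j\delta,\mathbf I_n)$. Each machine can thus simulate its responses from its own $X_i$ and the public vectors, without communication.

Given the public vectors, $\delta$ is $N\{\delta_0,\mathbf I_q/(10N)\}$ for a known $\delta_0$. Hence $\xi=(\delta-\delta_0)/h$ has law $\pi$, and
$$\varphi=(z_1+\delta_0^{\rm T}u)/h+\xi^{\rm T}u.$$
The density of $X$ therefore has the form (5.1), and (5.2) holds.

The simulation does not involve $\alpha$. By Theorem 3, the laws of the output for $\alpha=0$ and $\alpha=\alpha_0$ are both within $o(1)$ of the same law. The corresponding values of $\theta_{11}$ differ by at least $\alpha_0h^s/4$. Every protocol thus has error greater than $\alpha_0h^s/9$ with probability at least $1/2-o(1)$ under some law in $\mathcal P$. Moreover,
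$$\alpha_0h^s\ge e^{-C\sqrt{\log N}}\Delta_N.$$

For the term $cN^{-1/2}$, keep the link $g$, take $V$ independent and the errors Gaussian, and compare $\theta=0$ with the matrix whose only nonzero entry is $\theta_{11}=cN^{-1/2}$. The Kullback–Leibler divergence of the full samples is $O(c^2)$, so Pinsker's inequality applies.

All these laws share the same link, so revealing it does not help. The matching upper bound follows from Theorems 1 and 2, since $\kappa_0$ is arbitrary. ∎
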